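# A Short Proof of the Limit Theorems for Optimal Subsampling in Multiplicative Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Zhang (2022) obtained the convergence rate and the normal limit of subsample estimators for multiplicative regression, first for general sampling probabilities and then for a two-step scheme. In this article, we give one short proof of both results. The second derivative of the loss is at least 2 everywhere, so a single exact equation yields both the rate and the linear approximation. No convexity lemma is needed, and the two-step theorem becomes a corollary. We use only part of the original regularity assumptions, together with conditions implicit in the original: a mean-zero score, a subsample size $r\to\infty$ with $r/n\to0$, and, for normality, a nonsingular score covariance and a growing pilot. One sign in the published two-step covariance is corrected. For general probabilities, the constant in the rate may depend on the data, and this is shown to be unavoidable.

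**Keywords:** Asymptotic normality; Multiplicative regression; Optimal subsampling; Relative error; Strong convexity.

## 1 Introduction

When a dataset is too large to be fitted in full, one may fit a weighted random subsample instead. Wang *et al.* (2018) chose the sampling probabilities for logistic regression by minimizing an asymptotic variance, and approximated them with a pilot estimate. For positive responses, Chen *et al.* (2016) introduced the least product relative error (LPRE) estimator. Wang and Zhang (2022), hereafter WZ, combined the two ideas. Their main results are the rate and the normal limit for a general subsample estimator (their Theorem 1) and for a two-step estimator (their Theorem 3).

The known arguments rely on local approximation of a convex criterion. For the full data, Chen *et al.* (2016) first derived consistency from a theorem on the convergence of convex functions, and then expanded the score. WZ gave two parallel proofs, supported by three lemmas. Each proof checks the Lindeberg–Feller conditions and invokes the argmin corollary of Hjort and Pollard (2011). Wang *et al.* (2022) treated general M-estimators, assuming $\max_i(n\pi_i)^{-1}=O_P(1)$, which Theorem 1 of WZ does not require. Yan and Li (2023) studied functional LPRE regression, also under a uniform bound on the inverse probabilities.

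Our proof is simpler in three respects. First, the Hessian of the criterion dominates twice the weighted Gram matrix on the whole parameter space. This gives the rate at once, without localization, uniform convergence or an argmin theorem. Second, one integrable function bounds every remainder, so four of the seven assumptions of WZ are not needed. Third, the limit argument is carried out only once, since one inequality for the weights reduces the two-step estimator to the general case. The only limit theorems used are the law of large numbers, bounded convergence, Slutsky's lemma and Lévy's continuity theorem.

The individual tools are not new. Bounding a minimizer by a gradient under strong convexity is standard (Boyd and Vandenberghe, 2004, Section 9.1.2), and Ostrovskii and Bach (2018) pointed out that global curvature makes localization automatic for least squares. The multiplicative control of the second derivative is the self-concordance property of Bach (2010). Our exponential moment is Condition C1\* of Chen *et al.* (2016), which we deduce from an assumption of WZ. Conditioning on the pilot follows Wang *et al.* (2018), and the characteristic function step is the textbook proof of Lyapunov's theorem. The contribution is the short argument that results from combining them.

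The article proceeds as follows. Section 2 gives the notation and the basic identity. Section 3 states the theorems and matches them with those of WZ. Section 4 shows by example that the conventions we make explicit cannot be omitted. Section 5 concludes, and the Appendix contains the proofs.

## 2 Model and Notations

Let $\mathcal F_n=\{(X_i,Y_i)\}_{i=1}^n$ consist of independent copies of $(X,Y)$, where
$$Y=\exp(\beta_t^TX)\,\epsilon,\qquad \epsilon>0 .$$
The first coordinate of $X\in\mathbb R^p$ is 1, so $\|X\|\ge1$. The true value $\beta_t$ is an interior point of a compact set $\Theta$. We use the Euclidean norm for vectors and the Frobenius norm for matrices. Put
$$h(\beta)=Y^{-1}e^{\beta^TX}+Ye^{-\beta^TX},\qquad s(\beta)=Y^{-1}e^{\beta^TX}-Ye^{-\beta^TX},\qquad g(\beta)=s(\beta)X .$$
The LPRE loss of one observation is $h(\beta)-2$. Its gradient is $g(\beta)$ and its Hessian is $h(\beta)XX^T$. When the argument is omitted, it is $\beta_t$.

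We have $h(\beta)^2=s(\beta)^2+4$, and a shift of $\beta$ by $u$ multiplies the two terms of $h$ by $e^{\pm u^TX}$. Hence
$$\max\{2,|s(\beta)|\}\le h(\beta)\le|s(\beta)|+2,\qquad e^{-\|u\|\|X\|}\le \frac{h(\beta_t+u)}{h}\le e^{\|u\|\|X\|}. \tag{2.1}$$
Integrating the Hessian along a segment gives the basic identity
$$g(\beta_t+u)=g+k(u)XX^Tu,\qquad k(u)=\int_0^1h(\beta_t+\theta u)\,d\theta . \tag{2.2}$$
By (2.1) and $1-e^{-a}\le e^a-1\le ae^a$ for $a\ge0$,
$$2\le k(u)\le he^{\|u\|\|X\|},\qquad |k(u)-h|\le\|u\|\,h\|X\|e^{\|u\|\|X\|}. \tag{2.3}$$

## 3 Subsample-Based Estimators

### 3.1 General Sampling Probabilities

Let $\pi_1,\dots,\pi_n$ be positive probabilities summing to one. They are measurable with respect to a $\sigma$-field $\mathcal G$ that contains the data and any pilot sample. Given $\mathcal G$, draw indices $I_1,\dots,I_r$ independently from $\{\pi_i\}$. Write $w_i=(n\pi_i)^{-1}$ and
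$$\mathbb P_nf=\frac1n\sum_{i=1}^nf_i,\qquad \mathbb P^*f=\frac1r\sum_{j=1}^rw_{I_j}f_{I_j},$$
where $f_i$ is the value of $f$ at the $i$th observation.

The estimator $\tilde\beta$ is a minimizer of $\ell^*(\beta)=\mathbb P^*\{h(\beta)-2\}$ over $\mathbb R^p$. By Lemma 2, with probability approaching one it is unique and lies in $\Theta$, so minimizing over $\Theta$ leads to the same limit results. Define
$$\Lambda=\mathbb P_n(hXX^T),\qquad \Sigma_c=r^{-1}\mathbb P_n(w\,gg^T),\qquad \Sigma=\Lambda^{-1}\Sigma_c\Lambda^{-1}.$$

We take the following assumptions from WZ and keep their numbering.

**(H.1)** $\Lambda$ converges in probability to a positive definite matrix.

**(H.3)** $\sup_{\beta\in\Theta}\mathbb P_n\{h(\beta)^2\|X\|^2\}=O_P(1)$.

**(H.4′)** $Q:=\mathbb P_n(w\,h^2\|X\|^4)=O_P(1)$.

**(H.5′)** $K:=\mathbb P_n(w^2h^3\|X\|^3)=O_P(1)$.

The last two are their (H.4) and (H.5) at the single point $\beta_t$. Two further conditions are implicit in their work.

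**(H.0)** $E(g)=0$.

**(N)** $E(gg^T)$ is nonsingular.

Condition (H.0) identifies $\beta_t$. It is equation (A.4) of WZ, and it follows from the condition $E(\epsilon|X)=E(\epsilon^{-1}|X)$ of Chen *et al.* (2016). If (N) fails, then $\Sigma$ is almost surely singular, so $\Sigma^{-1/2}$ does not exist.

Let $\lambda$ be the smallest eigenvalue of $E(XX^T)$, a matrix that is finite by Lemma 1. Then $\lambda>0$, because $v^TX=0$ almost surely would force $v^T\Lambda v=0$, contrary to (H.1).

**Theorem 1** *Assume (H.0), (H.1), (H.3) and (H.4′), and let $r\to\infty$ with $r/n\to0$.*

*(i) Let $C\ge0$ be a finite $\mathcal F_n$-measurable variable with $P(Q\le C)\to1$. For $\delta>0$, put $\Delta_\delta=\lambda^{-1}\{2(C+1)/\delta\}^{1/2}$. Then, with probability approaching one,*
$$P\big(\|\tilde\beta-\beta_t\|\ge r^{-1/2}\Delta_\delta\,\big|\,\mathcal F_n\big)<\delta. \tag{3.1}$$

*(ii) If (H.5′) and (N) also hold, then*
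$$\Sigma^{-1/2}(\tilde\beta-\beta_t)\xrightarrow{d}N(0,I). \tag{3.2}$$

This is Theorem 1 of WZ, without their (H.2). The condition $r/n\to0$ is the requirement $r\ll n$ in their Algorithm 1. There the probabilities are computed from the data, so we may take $C=Q$, which gives a finite $\Delta_\delta=O_P(1)$. If $Q$ is bounded by a constant with probability approaching one, then $\Delta_\delta$ can be taken to be a constant.

### 3.2 Two-Step Sampling Probabilities

WZ showed that probabilities proportional to $\|g_i\|$ minimize $\mathrm{tr}(\Sigma_c)$, and approximated them as follows. Fix $\upsilon>0$ and let
$$m(\beta)=\max\{\|g(\beta)\|,\upsilon\},\qquad m=m(\beta_t).$$
A pilot $\tilde\beta_0$ is computed as in Section 3.1 from $r_0$ uniform draws. The two-step estimator $\breve\beta$ is the estimator of Section 3.1 with $\pi_i\propto m_i(\tilde\beta_0)$. Set
$$\Sigma_{opt}=r^{-1}\,\mathbb P_n(m)\,\mathbb P_n(gg^T/m). \tag{3.3}$$

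**Theorem 2** *Assume (H.0), (H.1) and (H.3), and let $r\to\infty$ with $r/n\to0$.*

*(i) Suppose that $r_0\to\infty$ or, more generally, that $P(\tilde\beta_0\in\Theta)\to1$. Then for each $\delta>0$ there is a constant $\Delta_\delta$ such that, with probability approaching one, (3.1) holds for $\breve\beta$.*

*(ii) If $r_0\to\infty$ and (N) holds, then*
$$(\Lambda^{-1}\Sigma_{opt}\Lambda^{-1})^{-1/2}(\breve\beta-\beta_t)\xrightarrow{d}N(0,I). \tag{3.4}$$

This is Theorem 3 of WZ, without their moment conditions (H.6) and (H.7). The conditions on the pilot are those used in their proof: their Lemma 2 applies (H.3) at $\tilde\beta_0$, and the error in their (A.35) is negligible only when $r_0\to\infty$. Their formula (3.11) has $h^2XX^T$ where (3.3) has $gg^T=s^2XX^T$. This is a misprinted sign, as their own (3.4) and (A.32) indicate.

## 4 An Example

Read literally, without the conventions above, the statements of WZ are false. This section is not needed for the proofs.

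Condition (H.0) cannot be omitted, since rescaling $\epsilon$ and shifting the intercept leaves the data unchanged. For the remaining points, take $X=1$, $\beta_t=0$, $\Theta=[-2,2]$ and $\upsilon<2\sinh1$, and let $\log\epsilon=\pm1$ with equal probabilities. Then $|g|=2\sinh1$ and $h=2\cosh1$, and every assumption on the data holds.

*The sign.* Here $r\Sigma_{opt}=4\sinh^21$, whereas the printed formula gives $4\cosh^21$. With the printed formula, the limit in (3.4) would be $N(0,\tanh^21)$.

*The sampling fraction.* Sample uniformly with $r/n\to\kappa\in(0,1)$. The term $\sqrt rA\,\mathbb P_ng$ in (A.5) then tends to $N(0,\kappa)$ instead of 0, so the limit in (3.2) is $N(0,1+\kappa)$. This agrees with Theorem 1′ of Wang *et al.* (2022).

*The pilot size.* If $r_0=1$, then $\tilde\beta_0=\pm1$. The quantity $m_i(\tilde\beta_0)$ takes the values $\upsilon$ and $a=2\sinh2$, each with limiting frequency $1/2$. By Theorem 1, the limiting variance in (3.4) is $(a+\upsilon)^2/(4a\upsilon)>1$.

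*The constant in Theorem 1.* Let $L$ be the first index with $\epsilon_L>1$, or $n$ if there is none. Take $\pi_i$ proportional to 1 for odd $i$ and to $L$ for even $i$. Since $w_i\le L=O_P(1)$, all assumptions of WZ hold. By the Remark in the Appendix, $\sqrt r\,\tilde\beta$ given $\mathcal F_n$ is asymptotically normal with variance $(\tanh^21)(1+L)^2/(4L)$. The limit of $L$ is geometric, and hence unbounded. So for $\delta<1$, no nonrandom $\Delta_\delta$ satisfies (3.1) with probability approaching one.

## 5 Conclusion

We have derived both limit theorems of WZ, in the form stated in Section 3, from the identity (2.2). Lemma 2 also shows that the error of the linear approximation is $O_P(r^{-1})$ when $r/n\to0$. The argument depends on the global bound $h\ge2$. It does not apply as written to losses whose curvature can approach zero, such as the logistic loss.

## Appendix

We write $E^*$ for expectation given $\mathcal G$.

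**Lemma 1** *Under (H.3), there is an $\eta>0$ such that $M=h^2\|X\|^4e^{2\eta\|X\|}$ is integrable.*

**Proof.** Averages of nonnegative i.i.d. variables with infinite mean tend to infinity almost surely. So (H.3) gives $E\,h(\beta)^2<\infty$ for every $\beta\in\Theta$. Choose $c>0$ such that $\beta_t\pm ce_j\in\Theta$ for all coordinate vectors $e_j$. Then
$$he^{c|e_j^TX|}\le2h\cosh(c\,e_j^TX)=h(\beta_t+ce_j)+h(\beta_t-ce_j),$$
and the right side is square integrable. Since $\|X\|\le\sqrt p\max_j|e_j^TX|$, any positive $\eta<c/\sqrt p$ will do. □

Because $h\ge2$ and $\|X\|\ge1$, lowering any exponent in $M$ decreases it. We use this without further comment.

**Lemma 2** *Assume (H.0), (H.1), (H.3) and (H.4′), and let $r,n\to\infty$ in any manner. Put $u=\tilde\beta-\beta_t$, $S=\mathbb P^*g$ and $\rho=r^{-1/2}+n^{-1/2}$. On an event $\mathcal E$ with $P(\mathcal E)\to1$, the minimizer is unique and $\|u\|\le\|S\|/\lambda$. Moreover,*
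$$u=O_P(\rho),\qquad \Lambda u=-S+O_P(\rho^2).$$

**Proof.** For a fixed function $f$ with $\|f\|\le h\|X\|^2$, conditional independence of the draws gives
$$E^*(\mathbb P^*f)=\mathbb P_nf,\qquad E^*\|\mathbb P^*f-\mathbb P_nf\|^2\le r^{-1}\mathbb P_n(w\|f\|^2)\le Q/r. \tag{A.1}$$
Thus $\mathbb P^*f=\mathbb P_nf+O_P(r^{-1/2})$ for $f=g$, $XX^T$ and $hXX^T$. By (H.0), $E\|\mathbb P_ng\|^2=E\|g\|^2/n$, so $S=O_P(\rho)$. By the law of large numbers, the event $\mathcal E=\{2\,\mathbb P^*(XX^T)\succeq\lambda I\}$ has probability tending to one.

On $\mathcal E$, the bound $h(\beta)\ge2$ makes $\ell^*$ strongly convex on $\mathbb R^p$. It therefore has a unique minimizer, at which $\mathbb P^*g(\tilde\beta)=0$. By (2.2) and $k(u)\ge2$, this equation reads
$$S+Hu=0,\qquad H=\mathbb P^*\{k(u)XX^T\}\succeq\lambda I. \tag{A.2}$$
Hence $\|u\|\le\|S\|/\lambda=O_P(\rho)$.

When $\|u\|\le\eta$, (2.3) gives $\|H-\mathbb P^*(hXX^T)\|\le\|u\|\,\mathbb P^*M$. Here $\mathbb P^*M=O_P(1)$, because its expectation is $EM$. So $H-\Lambda=O_P(\rho)$, and (A.2) yields $\Lambda u+S=(\Lambda-H)u=O_P(\rho^2)$. □

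**Proof of Theorem 1.** (i) By (A.1), $rE^*\|S\|^2\le Q+r\|\mathbb P_ng\|^2$. Since $r/n\to0$, the event $B=\{Q+r\|\mathbb P_ng\|^2\le C+1\}\in\mathcal G$ has probability tending to one. Lemma 2 and Markov's inequality, applied given $\mathcal G$ on $B$, show that
$$P(\sqrt r\|u\|\ge\Delta_\delta\mid\mathcal F_n)\le\frac{C+1}{\lambda^2\Delta_\delta^2}+P(B^c\cup\mathcal E^c\mid\mathcal F_n)=\frac\delta2+o_P(1).$$
This proves (3.1).

(ii) Let $V=r\Sigma_c=\mathbb P_n(w\,gg^T)$. Since $\mathbb P_n(1/w)=1$, the Cauchy–Schwarz inequality gives, for every unit vector $v$,
$$(v^TVv)^{1/2}\ge\mathbb P_n|v^Tg|\ge v^T\,\mathbb P_n\!\left(\frac{gg^T}{h\|X\|}\right)v .$$
By (N), the last matrix has a positive definite limit. So $V$ is invertible with probability approaching one, and $V^{-1}=O_P(1)$. We work on the event in $\mathcal G$ where $V$ and $\Lambda$ are invertible, and put $A=(r\Sigma)^{-1/2}\Lambda^{-1}$. Then $AVA^T=I$, so $A^TA=V^{-1}$ and $A=O_P(1)$. By Lemma 2,
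$$\Sigma^{-1/2}u=\sqrt rA\Lambda u=\frac1{\sqrt r}\sum_{j=1}^r\xi_j+o_P(1),\qquad \xi_j=-w_{I_j}Ag_{I_j}. \tag{A.3}$$
Given $\mathcal G$, the $\xi_j$ are i.i.d. with
$$E^*\xi_1=-A\,\mathbb P_ng,\qquad E^*(\xi_1\xi_1^T)=I,\qquad E^*\|\xi_1\|^3\le\|A\|^3K=O_P(1). \tag{A.4}$$

Fix $t\in\mathbb R^p$. The inequality $|e^{ix}-1-ix+x^2/2|\le|x|^3/6$ and (A.4) give
$$E^*\exp\Big(\frac{i}{\sqrt r}\sum_{j=1}^rt^T\xi_j\Big)=\left\{1+\frac{-i\,t^T\sqrt rA\,\mathbb P_ng-\|t\|^2/2+O_P(r^{-1/2})}{r}\right\}^r. \tag{A.5}$$
Since $\sqrt r\,\mathbb P_ng=O_P(\sqrt{r/n})=o_P(1)$, the right side tends to $e^{-\|t\|^2/2}$ in probability. Its modulus is at most one, so its expectation has the same limit. Lévy's continuity theorem and (A.3) give (3.2). □

**Proof of Theorem 2.** Write $u_0=\tilde\beta_0-\beta_t$ and $m_0=m(\tilde\beta_0)$, so that $w=\mathbb P_n(m_0)/m_0$. Suppose first that $r_0\to\infty$. Uniform sampling satisfies (H.4′) by Lemma 1, so $u_0=o_P(1)$ by Lemma 2. We may therefore work on the event $\|u_0\|\le\eta$.

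By (2.2) and (2.3), $|m_0-m|\le\|g(\tilde\beta_0)-g\|\le\|u_0\|\,h\|X\|^2e^{\eta\|X\|}$. Since $\|g\|\le\min\{m,h\|X\|\}$ and $m_0\ge\upsilon$, it follows that
$$|m_0-m|\le\|u_0\|M,\qquad \Big\|\frac{gg^T}{m_0}-\frac{gg^T}{m}\Big\|\le\frac{\|g\|\,|m_0-m|}{\upsilon}\le\frac{\|u_0\|M}{\upsilon}.$$
Averaging over the data shows that $\mathbb P_n(m_0)\to E(m)$ in probability, and that
$$r\Sigma_c=\mathbb P_n(m_0)\,\mathbb P_n(gg^T/m_0)\quad\text{and}\quad r\Sigma_{opt}\quad\text{both tend in probability to }E(m)\,E(gg^T/m). \tag{A.6}$$

Next, (2.1) and $\|X\|\ge1$ give
$$h\le e^{\eta\|X\|}\{|s(\tilde\beta_0)|+2\}\le(1+2/\upsilon)\,e^{\eta\|X\|}m_0 .$$
In other words, $wh\le be^{\eta\|X\|}$ with $b=(1+2/\upsilon)\mathbb P_n(m_0)$. Therefore
$$Q\le b\,\mathbb P_nM,\qquad K\le b^2\,\mathbb P_nM .$$
Both bounds converge in probability to constants. So Theorem 1 applies to $\breve\beta$ with a constant $C$, which proves (i) when $r_0\to\infty$. Under (N), the limit in (A.6) is positive definite. Together with (H.1), this gives $(\Lambda^{-1}\Sigma_{opt}\Lambda^{-1})^{-1/2}\Sigma^{1/2}\to I$ in probability, and (3.2) implies (3.4).

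It remains to prove (i) when we know only that $P(\tilde\beta_0\in\Theta)\to1$. Let $F=\sup_{\beta\in\Theta}h(\beta)\|X\|$. By (H.3), there is a constant $c$ such that, for all large $n$,
$$\tfrac12\le P\big(\max_{i\le n}F_i^2\le cn\big)\le\exp\{-nP(F^2>cn)\}.$$
Thus $P(F^2>cn)\le1/n$ for all large $n$, and so $EF<\infty$. When $\tilde\beta_0\in\Theta$, we have $w\le1+\mathbb P_nF/\upsilon$, and hence $Q\le(1+\mathbb P_nF/\upsilon)\,\mathbb P_nM$. Theorem 1(i) again applies with a constant $C$. □

**Remark.** The limits (3.2) and (3.4) also hold conditionally on $\mathcal F_n$, in probability. Let $T$ be either normalized error, and let $\Phi$ be the distribution function of $N(0,I)$. Take any events $D_n\in\mathcal F_n$ with probabilities bounded away from zero. Averaging (A.5) over $D_n$ shows that $P(T\le x\mid D_n)\to\Phi(x)$, and the same is true along any subsequence. Consequently, for each $\tau>0$, the events on which $P(T\le x\mid\mathcal F_n)-\Phi(x)$ is above $\tau$, or below $-\tau$, have probabilities tending to zero.
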